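\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newtheorem*{process}{Trading Process}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\recc}{recc}

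\title{Pareto Optimal Limits of Prediction Markets:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a prediction market, risk-averse traders take turns trading with an automated market maker. A theorem of Gao, Wang, Wu and Yu states that, under a multivariate utility (MU) based mechanism, the wealth allocation converges to a Pareto optimal limit as long as every trader returns infinitely often. We give a short and self-contained proof. It rests on one observation: if a change of allocation hurts no trader, then one of the traders it affects can already profit by trading with the market maker alone. Applied to cluster points of the process, this observation handles arbitrarily long waiting times, and it yields convergence and Pareto optimality together. The proof needs no theorem of the alternative, no Lagrange multipliers, no welfare weights and no derivatives of the traders' utilities. It covers both domain conditions of the original theorem, with or without a no-bankruptcy restriction.
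\end{abstract}

\noindent\textbf{Keywords:} prediction markets, automated market makers, bilateral trade, Pareto optimality

\section{Introduction}\label{sec:intro}

The price in a prediction market is meant to be read as a forecast. Such a reading makes sense only if the price settles down. With an automated market maker this is not obvious, because every trade moves the price and so gives earlier traders a reason to come back. Gao, Wang, Wu and Yu \cite{GWWY} study this problem for a general class of utility-based market makers. Their main theorem, on which their formulas for limiting prices depend, gives a positive answer to two questions.
\begin{enumerate}
\item Do the positions converge if all we know about the order of arrival is that each trader appears infinitely often?
\item Is the limit Pareto optimal, although the traders never deal with one another?
\end{enumerate}

Their proof starts from a cluster point of the process. It argues that a system of linear inequalities in the utility gradients has no solution there, and obtains multipliers from Farkas' lemma. It then assembles the multipliers into the Karush--Kuhn--Tucker conditions of a weighted welfare problem. Separate arguments keep the cluster point off the boundary and show that it is unique.

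In this paper we prove the theorem more directly. Firstly, we replace these steps by one static statement, Proposition~\ref{prop:key}. Call a trader \emph{active} if he or she has a profitable trade that the market maker accepts with room to spare. The proposition says that a reallocation which hurts nobody must change the position of an active trader. Its proof comes down to the fact that a negative sum has a negative term.

Secondly, we derive the whole theorem from this statement by a waiting argument. Start near a cluster point, and wait until one of the traders who are active at that point is called. None of them has moved in the meantime, so the proposition forces the market to be near the same cluster point. The trader who is called then gains a fixed amount of utility, which cannot happen infinitely often.

The waiting argument also settles a point that the original proof passes over. That proof exhibits an improving trade for a given trader at a time in a convergent subsequence. However, this trader need not be the one called at that time, and the market maker's position may change before his or her next turn.\footnote{See step (II) in Appendix A.2 of \cite{GWWY}. All our comments on that paper refer to its arXiv version.}

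After a review of earlier work, Section~\ref{sec:model} sets up the model and Section~\ref{sec:conv} states the results. Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:examples} gives two examples concerning the hypotheses.

\subsection{Related Research}

Automated market making for prediction markets goes back to the scoring rules of Hanson \cite{Hanson}. Chen and Pennock \cite{CP} introduce market makers who keep their own utility constant, and the MU-based mechanism of \cite{GWWY} extends this idea. Several convergence results are available for special markets. Sethi and Vaughan \cite{SV} treat two outcomes with bounded waiting times. Frongillo and Reid \cite{FR} treat randomly arriving traders whose preferences are given by risk measures. More recently, Huang, Wang and Wang \cite{HWW} prove convergence to a Pareto optimum for two agents who alternately trade two assets with a constant-function market maker. Apart from the argument in \cite{GWWY}, we know of no earlier proof of the general theorem.

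A second line of research concerns decentralized exchange. Rader \cite{Rader} observes that, with smooth preferences, pairwise optimality implies Pareto optimality when one agent deals in all goods. Goldman and Starr \cite{GS} develop this theme. Proposition~\ref{prop:key} is a variant of Rader's principle, with the market maker as that agent. Feldman \cite{Feldman} studies the cluster points of repeated bilateral trade, and Deride, Jofr\'e and Rockafellar \cite{DJR} prove convergence for a process in which single goods are exchanged for money.

The waiting argument is borrowed from a third area. Waiting for the first map that does not fix a given cluster point is a standard device for products of nonexpansive maps taken in arbitrary order (see, e.g., Elsner, Koltracht and Neumann \cite{EKN}). There, a nonincreasing distance keeps the iterates near the cluster point during the wait. Our contribution is to notice that Rader's principle can take over this role, once it is stated so that the active trader is found among those whose positions change. From \cite{GWWY} we keep the recession argument for compactness, the use of midpoints, and the idea that an improving trade at a cluster point remains available nearby. All three are proved again here.

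\medskip
\noindent\textbf{Notations}: We write $\e$ for the all-one vector, $\e_i$ for the $i$-th unit vector and $\partial_i$ for the $i$-th partial derivative. The order $\y\ge\x$ is componentwise, and $\y>\x$ means $\y\ge\x$ and $\y\ne\x$. The set where a function $F$ is defined and finite is $\dom(F)$, and an inequality $F(\x)\ge c$ with $c\in\R$ includes the claim that $\x\in\dom(F)$. We call $F$ \emph{increasing} if $F(\y)>F(\x)$ whenever $\y>\x$ in $\dom(F)$. For concave $F$ with closed upper level sets, $\recc(F)$ is the common recession cone of the nonempty ones.

\section{Market Model and Trading Process}\label{sec:model}

We use the model of \cite{GWWY}, written in terms of net wealth. There are $I$ outcomes, $J$ traders and one market maker. A participant's \emph{position} is the vector in $\R^I$ that lists his or her wealth in each outcome. Trader $j$ has position $\x_j=(x_{1,j},\dots,x_{I,j})$ and utility $V_j$. The market maker has position $\y$ and utility $U$. The initial positions are $\x_{j,0}=w_{j,0}\,\e\in\dom(V_j)$ and $\y_0=W_0\,\e\in\dom(U)$, where $w_{j,0}>0$ and $W_0>0$. We set $U_0=U(\y_0)$ and $w_0^{\mathrm{all}}=W_0+\sum_j w_{j,0}$.

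Each trader must respect a \emph{floor} $\x_j\ge\bl_j$, where $\ell_{i,j}\in[-\infty,w_{j,0})$. The choice $\bl_j=\zero$ is the no-bankruptcy restriction, and floors equal to $-\infty$ give the unrestricted market.

\begin{assumption}\label{as:U}
$U$ is continuous, concave and increasing on $\dom(U)$.
\end{assumption}

\begin{assumption}\label{as:V}
Each $V_j:\{\x\in\R^I\mid\x\ge\bl_j\}\to[-\infty,\infty)$ is continuous, concave and increasing, with $\recc(V_j)\subseteq\R^I_+$. It is strictly concave on every segment in $\dom(V_j)$ that is not parallel to $\e$.
\end{assumption}

\begin{assumption}\label{as:diff}
$U$ is continuously differentiable in the interior of $\dom(U)$.
\end{assumption}

\begin{remark}[Domains]\label{rem:domain}
In \cite{GWWY} each $V_j$ is also continuously differentiable. The proof there accordingly treats $\dom(V_j)$ as open, and it takes the upper level sets of $V_j$ to be closed. Such a function, extended by $-\infty$, is continuous on $\R^I$, so Assumption~\ref{as:V} covers it with any floor. The assumption also covers the power utilities on closed orthants to which \cite{GWWY} applies the theorem. Some understanding of this kind is necessary, since the theorem is false for smooth utilities restricted to arbitrary closed convex sets (Example~\ref{ex:domain}).
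\end{remark}

A \emph{state} is a tuple $\s=(\x_1,\dots,\x_J,\y)$ of positions in the respective domains such that
\[
\y+\sum_{j=1}^J\x_j=w_0^{\mathrm{all}}\,\e\qquad\text{and}\qquad U(\y)\ge U_0 .
\]
Given a sequence of traders $j_0,j_1,j_2,\dots$, the states $\s_t=(\x_{1,t},\dots,\x_{J,t},\y_t)$ evolve as follows.

\begin{process}
At time $t$, trader $j=j_t$ chooses a solution $\z$ of
\[
\mathcal{P}_j(\s_t):\qquad \max_{\z\in\R^I}\ V_j(\x_{j,t}+\z)\quad\text{subject to}\quad U(\y_t-\z)\ge U_0,\quad \x_{j,t}+\z\ge\bl_j .
\]
Then $\x_{j,t+1}=\x_{j,t}+\z$ and $\y_{t+1}=\y_t-\z$, and all other positions stay the same.
\end{process}

Since $\z=\zero$ is feasible, no trader's utility ever falls. The process therefore stays in the set
\[
\A=\{\text{states }\s \mid V_j(\x_j)\ge V_j(\x_{j,0})\text{ for all }j\}.
\]
In the setting of Theorem~\ref{thm:main} below, this set is compact (Lemma~\ref{lem:compact}). In particular, $\mathcal{P}_j(\s_t)$ always has a solution.

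\section{Convergence of Market States}\label{sec:conv}

A trading sequence has the \emph{infinite participation} (IP) property if every trader occurs in it infinitely often. A state is \emph{Pareto optimal} if no state gives every trader at least as much utility and some trader more. The main theorem of \cite{GWWY} reads as follows.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:U}--\ref{as:diff} hold, together with one of the following conditions:
\begin{enumerate}
\item[(i)] $\dom(U)=\R^I$;
\item[(ii)] $\dom(U)=\{\y\mid\y\ge\bL\}$ with $\bL<W_0\,\e$, and each $\partial_iU(\y)$ exists and is finite when $y_i>L_i$, and tends to $+\infty$ as $y_i\downarrow L_i$.
\end{enumerate}
Then, for every trading sequence with the IP property, $\s_t$ converges to a Pareto optimal state $\s^*=(\x_1^*,\dots,\x_J^*,\y^*)$.
\end{theorem}

Our proof is built on the following notion.

\begin{definition}
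A \emph{bargain} for trader $j$ at a state $\s$ is a vector $\z$ such that
\[
V_j(\x_j+\z)>V_j(\x_j)\qquad\text{and}\qquad U(\y-\z)>U_0 .
\]
A trader who has a bargain at $\s$ is \emph{active} at $\s$.
\end{definition}

\begin{proposition}\label{prop:key}
Under the hypotheses of Theorem~\ref{thm:main}, let $\s\ne\s'$ be states with $V_j(\x_j')\ge V_j(\x_j)$ for all $j$. Then some trader $j$ with $\x_j'\ne\x_j$ is active at $\s$.
\end{proposition}

The reason is that the market maker's utility is linear to first order. If the market maker strictly gains from a sum of trades, then it gains from a small multiple of one of them.

We use the proposition twice. All cluster points of the process give the traders the same utilities. Hence a cluster point must equal $\s^*$ as soon as it agrees with $\s^*$ on the traders active at $\s^*$. This is what the waiting argument needs in order to show that nobody is active at $\s^*$. Once that is known, the proposition says that every other state is worse for some trader. This excludes both a second cluster point and a Pareto improvement.

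Convergence of prices follows. At an interior position $\y_t$, the instantaneous price vector is $\p_t=\nabla U(\y_t)/(\e^\top\nabla U(\y_t))$.

\begin{corollary}\label{cor:price}
In Theorem~\ref{thm:main}, $\y^*$ is an interior point of $\dom(U)$, and $\p_t$ converges to $\nabla U(\y^*)/(\e^\top\nabla U(\y^*))$.
\end{corollary}

\begin{remark}[Inexact Trades]
Traders need not optimize exactly. It is enough that the trade at time $t$ is feasible, does not lower the trader's utility, and comes within $\eta_t$ of the optimal value, where $\eta_t\to0$. The only change in the proof is an extra term $-\eta_{\tau_n}$ in \eqref{eq:overshoot}.
\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence theorem for MU-based markets follows from a static fact about bilateral trade and a waiting argument. Smoothness is needed only on the market maker's side, where it cannot be dropped (Example~\ref{ex:kink}). The proof relies on compactness and gives no rate of convergence. A natural next step is a quantitative form of Proposition~\ref{prop:key}, which might bound the distance to the limit in terms of the number of completed rounds in which every trader has been called.

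\appendix

\section{Proofs of the Convergence Results}\label{app:proofs}

We assume the hypotheses of Theorem~\ref{thm:main}, and under condition (i) we put $L_i=-\infty$ for all $i$. Two textbook facts are quoted. An unbounded closed convex set contains a ray starting at any of its points \cite[Theorems 8.3 and 8.4]{Rock}. A concave function that is finite near a point and has finite partial derivatives there is differentiable there \cite[Theorem 25.2]{Rock}.

We also use two simple observations. By continuity, a small change of a position in $\dom(V_j)$ that respects the floor stays in $\dom(V_j)$ and changes $V_j$ only slightly. Moreover, every state has a coordinate $h$ with $y_h>L_h$, because $U(\bL)<U_0$ under condition (ii).

\subsection{Two Preliminary Lemmas}

\begin{lemma}\label{lem:compact}
The set $\A$ is compact.
\end{lemma}

\begin{proof}
It is closed and convex. If it were unbounded, it would contain a ray from $\s_0$ in a nonzero direction $(\bd_1,\dots,\bd_J,-\sum_j\bd_j)$. Then $\bd_j\in\recc(V_j)\subseteq\R^I_+$ for every $j$, so $\sum_j\bd_j>\zero$. Hence $U(\y_0-\sum_j\bd_j)<U_0$, a contradiction.
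\end{proof}

The next lemma is needed only under condition (ii).

\begin{lemma}\label{lem:inada}
If a state $\s$ has $y_i=L_i$ and $x_{i,j}>\ell_{i,j}$, then trader $j$ is active at $\s$.
\end{lemma}

\begin{proof}
Take $h$ with $y_h>L_h$. Choose first $a>0$ and then $b>0$ so small that $\bd=a\e_h-b\e_i$ satisfies $V_j(\x_j+\bd)>V_j(\x_j)$. For small $\epsilon>0$, concavity gives $V_j(\x_j+\epsilon\bd/2)>V_j(\x_j)$ and
\[
\frac{U(\y-\epsilon\bd/2)-U(\y)}{\epsilon/2}\ \ge\
\frac{U(\y+\epsilon b\e_i)-U(\y)}{\epsilon}+\frac{U(\y-\epsilon a\e_h)-U(\y)}{\epsilon}.
\]
The first term on the right is at least $b\,\partial_iU(\y+\epsilon b\e_i)$, which tends to $+\infty$ as $\epsilon\downarrow0$. The second has the finite limit $-a\,\partial_hU(\y)$. So $\epsilon\bd/2$ is a bargain for small $\epsilon$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:key}}

Put $\bd_j=(\x_j'-\x_j)/2$ and $M=\{j\mid\bd_j\ne\zero\}$. The set $M$ is nonempty, and we must find an active trader in it. We first dispose of two easy cases.

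If $U(\y)>U_0$, take $h$ with $y_h>L_h$. A small positive multiple of $\e_h$ is then a bargain for every trader. So we may assume $U(\y)=U_0$.

Suppose that $y_i=L_i$ and that the numbers $d_{i,1},\dots,d_{i,J}$ are not all zero. Their sum is $(L_i-y_i')/2\le0$, so $d_{i,j}<0$ for some $j$. Then $j\in M$ and $x_{i,j}>x_{i,j}'\ge\ell_{i,j}$, so $j$ is active by Lemma~\ref{lem:inada}. Hence we may assume that every $\bd_j$ is supported on $N=\{i\mid y_i>L_i\}$.

Now consider the midpoint of $\s$ and $\s'$. It satisfies
\begin{equation}\label{eq:mid}
V_j(\x_j+\bd_j)>V_j(\x_j)\quad\text{for all }j\in M,
\qquad\qquad
U\Big(\y-\sum_{j\in M}\bd_j\Big)\ge U(\y).
\end{equation}
The inequality for $U$ follows from concavity. The one for $V_j$ follows from strict concavity unless $\bd_j=c\,\e$. In that case $V_j(\x_j')\ge V_j(\x_j)$ forces $c>0$, and the inequality holds because $V_j$ is increasing.

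Some entry $d_{i,k}$ is negative, for otherwise $\sum_j\bd_j>\zero$ and the inequality for $U$ would fail. For this entry we have $x_{i,k}+d_{i,k}>x_{i,k}'\ge\ell_{i,k}$. We may therefore decrease $d_{i,k}$ slightly and keep the strict inequality for $V_k$. Since $U$ is increasing, all inequalities in \eqref{eq:mid} are strict after this change. The supports of the $\bd_j$ are unchanged.

As a function of the coordinates in $N$ alone, $U$ is concave and finite near $\y$, with finite partial derivatives. It is thus differentiable at $\y$ in these coordinates. Let $\g$ be this gradient, padded with zeros. By concavity,
\[
0<U\Big(\y-\sum_{j\in M}\bd_j\Big)-U(\y)\le-\sum_{j\in M}\g^\top\bd_j ,
\]
so $\g^\top\bd_j<0$ for some $j\in M$. For small $\epsilon>0$ we get
\[
U(\y-\epsilon\bd_j)=U_0-\epsilon\,\g^\top\bd_j+o(\epsilon)>U_0,
\]
while $V_j(\x_j+\epsilon\bd_j)>V_j(\x_j)$ by \eqref{eq:mid} and concavity. Thus $j$ is active. \qed

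\subsection{Proof of Theorem \ref{thm:main}}

Each sequence $V_j(\x_{j,t})$ is nondecreasing. Let $v_j$ be its supremum. By continuity, every cluster point of $(\s_t)$ gives trader $j$ the utility $v_j$. By Lemma~\ref{lem:compact} there is a cluster point $\s^*=\lim_n\s_{t_n}\in\A$. We proceed in two steps.

\medskip
\noindent\textbf{(I) No trader is active at $\s^*$.} Suppose that the set $K$ of traders active at $\s^*$ is nonempty. By the IP property we can define
\[
\tau_n=\min\{t\ge t_n\mid j_t\in K\}.
\]
After passing to a subsequence, $j_{\tau_n}$ is a fixed trader $k\in K$, and $\s_{\tau_n}$ converges to a cluster point $\s'\in\A$. No member of $K$ is called at the times $t_n\le t<\tau_n$, so $\x_j'=\x_j^*$ for all $j\in K$. The states $\s'$ and $\s^*$ give the traders the same utilities, so Proposition~\ref{prop:key} forces $\s'=\s^*$.

Let $\z$ be a bargain for $k$ at $\s^*$. By concavity, $\z/2$ is one too. Whenever the trade $\z/2$ lowers a coordinate of $\x_k^*$ or $\y^*$, it leaves that coordinate strictly above its lower bound, because the full trade $\z$ respects the bound. Since $\s_{\tau_n}\to\s^*$, for large $n$ we therefore have $\x_{k,\tau_n}+\z/2\ge\bl_k$ and $\y_{\tau_n}-\z/2\ge\bL$. By continuity we also have $U(\y_{\tau_n}-\z/2)>U_0$ for large $n$. So $\z/2$ is feasible when $k$ is called at time $\tau_n$, and
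\begin{equation}\label{eq:overshoot}
v_k\ \ge\ V_k(\x_{k,\tau_n+1})\ \ge\ V_k(\x_{k,\tau_n}+\z/2)\ \longrightarrow\ V_k(\x_k^*+\z/2)\ >\ v_k .
\end{equation}
This contradiction shows that $K$ is empty.

\medskip
\noindent\textbf{(II) Conclusion.} By (I) and Proposition~\ref{prop:key}, $\s^*$ is the only state with $V_j(\x_j)\ge v_j$ for all $j$. Hence $\s^*$ is Pareto optimal, and it is the only cluster point of $(\s_t)$. Since $\A$ is compact, $\s_t\to\s^*$. \qed

\subsection{Proof of Corollary \ref{cor:price}}

Suppose $y_i^*=L_i$. Since $L_i\le W_0$, we have $\sum_jx_{i,j}^*\ge\sum_jw_{j,0}$, so $x_{i,j}^*\ge w_{j,0}>\ell_{i,j}$ for some $j$. By Lemma~\ref{lem:inada} this trader is active at $\s^*$, contrary to step (I). Thus $\y^*$ is interior, and so is $\y_t$ for large $t$. The prices converge because $\nabla U$ is continuous at $\y^*$ and $\e^\top\nabla U(\y^*)\ge U(\y^*+\e)-U(\y^*)>0$. \qed

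\section{Examples on the Hypotheses}\label{app:examples}

In both examples $I=J=2$, all initial positions equal $\e$, and
\[
V_1(\x)=-2\exp(-x_1)-\exp(-x_2),\qquad V_2(\x)=-\exp(-x_1)-2\exp(-x_2).
\]
The gradients at $\e$ are positive multiples of $(2,1)$ and $(1,2)$. For small $\epsilon>0$, both traders gain by moving to $\x_1=\e+\epsilon(1,-1)$ and $\x_2=\e-\epsilon(1,-1)$. So the initial state is not Pareto optimal. Nevertheless, in each example the process never leaves it.

\begin{example}[General closed domains]\label{ex:domain}
Restrict both $V_j$ to the half-plane $x_1+x_2\ge2$, which contains the improvement above. Take $U(\y)=-\exp(-y_1)-\exp(-y_2)$ for condition (i), or $U(\y)=\sqrt{y_1}+\sqrt{y_2}$ for condition (ii). By strict concavity, every $\z\ne\zero$ with $U(\e-\z)\ge U_0$ has $z_1+z_2<0$. Any such trade would take the trader out of the half-plane.
\end{example}

\begin{example}[A nonsmooth market maker]\label{ex:kink}
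Let both $V_j$ be defined on $\R^2$, and take $U(\y)=\min\{3y_1+y_2,\ y_1+3y_2\}$. An acceptable trade satisfies $3z_1+z_2\le0$ and $z_1+3z_2\le0$. It follows that $2z_1+z_2\le0$ and $z_1+2z_2\le0$. By strict concavity, every nonzero acceptable trade lowers the utility of the trader who makes it.
\end{example}

\end{document}
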